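# AN ASYMPTOTICALLY OPTIMAL SELECTION RULE FOR LOCATION-DEPENDENT WINDOWS IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Least squares cross-validation is studied for kernel estimates on $\mathbb R^d$ whose window depends on the point of estimation. The logarithm of the window is an arbitrary constant vector plus a member of a Hölder ball of order $\alpha$ on a cube. The kernel is nonnegative, symmetric, Lipschitz, compactly supported and positive at the origin. If $\alpha>2d/(d+4)$, the selected window is asymptotically optimal in this infinite-dimensional class whenever the density and its one-dimensional marginals are bounded. For these kernels, this strengthens Stone's theorem on constant windows. The threshold is sharp: below it, the rule can lose a power of the sample size. Versions for rougher windows and for certain higher order kernels are also given.

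*Key words and phrases.* Kernel density estimate, variable window, cross-validation, asymptotic optimality, metric entropy, maximum principle.

## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from an unknown density $p$ on $\mathbb R^d$. Given a kernel $K$ and a vector $h\in\mathbb R_+^d$ of positive numbers, put $v_h=h_1\cdots h_d$ and $K_h(x)=v_h^{-1}K(x/h)$. Products, quotients and exponentials of vectors are taken coordinatewise. A *window* will be a function $w:\mathbb R^d\to\mathbb R_+^d$. It determines the estimate

$$p_{nw}(x)=\frac1n\sum_{i=1}^nK_{w(x)}(x-X_i),$$

known as a balloon estimate (see Terrell and Scott, 1992). The loss of this estimate is $L_{nw}=\int(p_{nw}-p)^2$. The cross-validation criterion of Rudemo (1982) and Bowman (1984), in the form used by Stone (1984), is

$$M_{nw}=\int p_{nw}^2-\frac2{n^2}\sum_{i\ne j}K_{w(X_i)}(X_i-X_j).$$

Stone proved that minimizing this criterion over all *constant* windows gives a loss asymptotically equivalent to that of the best constant window. He assumed of $p$ only that it and its one-dimensional marginals are bounded. Nolan and Pollard (1987) treated the problem by means of $U$-processes. Related optimality results and oracle inequalities are due to Wegkamp (1999), Dalelane (2005), Rigollet and Tsybakov (2007), and Lacour, Massart and Rivoirard (2017). In these results the competing kernel estimates smooth by the same amount everywhere. Lerasle, Magalhães and Reynaud-Bouret (2016) allow a general finite family $\mathcal K$ of symmetric kernels $k(x,y)$, with a remainder of order $\log^2(n\vee\#\mathcal K)/n$.

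Cross-validating a location-dependent window is not a new idea. Local criteria were studied by Hall and Schucany (1989) and by Mielniczuk, Sarda and Vieu (1989). The closest antecedent of the rule considered here is that of Fan, Hall, Martin and Patil (1996), who cross-validate smoothly varying windows. In the other direction, Devroye and Lugosi (2000) showed, for $L^1$ loss, that no rule can compete with the best unrestricted variable window.

The aim here is to determine how large the class of variable windows can be if Stone's conclusion is to hold under Stone's assumption on $p$. For a nonnegative Lipschitz kernel, it suffices that the metric entropy of $\log w$, modulo constants, be $O(\varepsilon^{-\gamma})$ with $\gamma<2+d/2$. This exponent cannot be raised. It exceeds by $d/2$ the exponent $2$ familiar from the uniform central limit theorem. To my knowledge, neither the optimality over such classes without smoothness of $p$ nor the threshold has been obtained before.

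The results are stated in Section 2, and the main one is proved in Section 3. The comparison of criterion and loss there follows Stone's plan, with decoupling and chaining replacing his moment calculations. The additional fact needed is that a varying window cannot reduce the bias by more than a constant factor, however rough $p$ may be. This is shown in Section 4 by the classical device of freezing coefficients, combined with a maximum principle. Sections 5 and 6 contain the remaining proofs. The use of small bumps to defeat an empirical criterion, and of a net to repair it, is in the spirit of Birgé and Massart (1993).

## 2. Statement of the main results

Write $|x|=\max_j|x_j|$, and identify a scalar with the vector having that scalar in every coordinate. Two assumptions are in force throughout.

- The density $p$ and its one-dimensional marginals are bounded.
- The kernel $K$ has integral one and compact support, is symmetric about the origin, is Hölder continuous with exponent $\beta\in(0,1]$, and satisfies $K(0)>0$.

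Let $\mathcal C$ be the space of bounded, uniformly continuous functions $g:\mathbb R^d\to\mathbb R^d$ with the supremum norm. For $G\subset\mathcal C$, let $N(\varepsilon,G)$ be the smallest size of an $\varepsilon$-net of $G$ contained in $G$, and set

$$W(G)=\{he^{g}:\ h\in\mathbb R_+^d,\ g\in G\}.$$

Thus $h$ is unrestricted, and each coordinate of the window has its own local factor. The constant windows form $W(\{0\})$.

**CONDITION 1.** $G$ is a nonempty compact subset of $\mathcal C$, and $\log N(\varepsilon,G)\le(A/\varepsilon)^\gamma$ for $0<\varepsilon\le1$, where $A\ge1$ and $\gamma>0$.

Cross-validation is called *asymptotically optimal over* classes $W_n$ if, with probability one, $M_{nw}$ attains its minimum on $W_n$ for all large $n$ and every sequence of minimizers $\hat w_n$ satisfies

$$L_{n\hat w_n}\Big/\inf_{w\in W_n}L_{nw}\longrightarrow1 .$$

**THEOREM 1.** *Let $K\ge0$, and let $G$ satisfy Condition 1 with $\gamma<\beta(2+d/2)$. Then cross-validation is asymptotically optimal over $W(G)$. Moreover, for some $\delta>0$ the ratio of losses is $1+O(n^{-\delta})$ with probability one.*

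The case $G=\{0\}$ gives Stone's theorem for nonnegative kernels.

For $\alpha>0$ put $k=\lceil\alpha\rceil-1$. Write $\|g\|_{(\alpha)}\le A$ if $g$ and its partial derivatives up to order $k$ are bounded by $A$, and those of order $k$ are Hölder continuous with exponent $\alpha-k$ and constant $A$. For $A\ge1$ let

$$G(\alpha,A)=\{g:\ \|g\|_\infty\le1,\ \|g\|_{(\alpha)}\le A,\ g=0\text{ off }[0,1]^d\}.$$

By the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1), this class satisfies Condition 1 with $\gamma=d/\alpha$ and with a fixed multiple of $A$ in place of $A$. For Lipschitz $K$, Theorem 1 therefore applies when $\alpha>2d/(d+4)$.

**THEOREM 2.** *Let $K\ge0$ be Lipschitz, and let $\hat w_n$ minimize $M_{nw}$ over $W=W(G(\alpha,A))$. There is an infinitely differentiable, compactly supported density for which the following hold.*

(i) *If $\alpha<2d/(d+4)$ and $A\ge1$, then with probability one*
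$$L_{n\hat w_n}=n^{-2\alpha/d+o(1)}\qquad\text{while}\qquad\inf_WL_{nw}=O(n^{-4/(d+4)}).$$

(ii) *If $\alpha=2d/(d+4)$ and $K$ has a Hölder continuous gradient, then for every $\kappa\ge1$*
$$\lim_{A\to\infty}\ \limsup_n\ \Pr\big(L_{n\hat w_n}\le\kappa\inf_WL_{nw}\big)=0 .$$

For a nonnegative kernel with Hölder continuous gradient, optimality thus holds for all $A$ and all admissible $p$ **if and only if $\alpha>2d/(d+4)$**. On the line the threshold is $2/5$. Lipschitz factors ($\alpha=1$) can be allowed exactly when $d\le3$, and $\alpha=2$ suffices in every dimension.

Below the threshold, the best window can still be matched if the search is restricted to a coarse net.

**THEOREM 3.** *Let $K\ge0$, and let $G$ satisfy Condition 1 with any $\gamma$. Let $G_n\subset G$ be a smallest $(\log n)^{-1/\beta}$-net, and let $\hat w_n$ minimize $M_{nw}$ over $W(G_n)$. Then $L_{n\hat w_n}/\inf_{W(G)}L_{nw}\to1$ with probability one.*

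When the local factor is scalar, the kernel may change sign and the class may expand with $n$. Let $\phi$ be the Fourier transform of $K$, let $r$ be a positive even integer, and put $\mu(\eta)=(|\eta|\wedge1)^r$. Say that $K$ has *exact order $r$* if, for some positive $c$ and $C$,

$$c\,\mu(\eta)\le|1-\phi(\eta)|\le C\mu(\eta)\qquad\text{for all }\eta\in\mathbb R^d.\tag{1}$$

Every nonnegative kernel has exact order 2. If $K_0$ is a product of triangular kernels, then $2K_0-K_0*K_0$ has exact order 4.

**THEOREM 4.** *Let $K$ have exact order $r$, and let $\alpha\beta>rd/(2r+d)$. There is a $\delta>0$, not depending on $p$, with the following property. Let $G_n$ consist of the scalar functions $g$ that vanish off $[-n^\delta,n^\delta]^d$ and satisfy $\|g\|_\infty\le\delta\log n$ and $\|g\|_{(\alpha)}\le n^\delta$. Then cross-validation is asymptotically optimal over*
$$W_n=\mathbb R_+^d\cup\{he^g:\ |h|\le n^{-1/(4r+2d)},\ g\in G_n\}.$$
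*In particular, $\limsup_n(L_{n\hat w_n}/\inf_{h\in\mathbb R^d_+}L_{nh})\le1$ with probability one. For the uniform density on $[0,1]$, this last ratio is $O(n^{-\delta'})$ with probability one, for some $\delta'>0$.*

This rule is therefore never asymptotically worse than the best constant window, and it can converge at a faster rate. No claim is made for signed kernels that violate (1), which Stone's theorem on constant windows does allow.

## 3. Proof of Theorem 1

The lemmas are given for kernels of exact order $r$, so that they also serve for Theorem 4. Let $P$ be the distribution with density $p$ and $P_n$ the empirical distribution, with $n\ge3$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$.

Fix $\Lambda\ge3$ and put $T=[-\log\Lambda,\log\Lambda]^d$. All functions $g$ below take values in $T$. The letters $C$ and $c$ denote positive numbers that may change from line to line, with $C$ and $1/c$ at most $C_0\Lambda^m$. Here $m$ depends only on $d$, $K$ and the exponents involved, while $C_0$ may also depend on $p$. Constants that depend on $G$ in other ways carry the subscript $G$. Except in Theorem 4, $\Lambda$ does not vary with $n$.

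Write $K^t=K_{e^t}$. There is a cube $S$, centered at the origin and of side at most $C$, such that

$$|K^t|\le C1_S,\qquad|K^t-K^{t'}|\le C|t-t'|^\beta1_S\qquad(t,t'\in T).\tag{2}$$

Set $I_h(x)=v_h^{-1}1_S(x/h)$ and

$$b_{ht}=K_{he^t}*p-p,\qquad\xi_{ht}(x)=(P_n-P)K_{he^t}(x-\cdot).$$

For $w=he^g$ put $b_w(x)=b_{h,g(x)}(x)$, $\xi_w(x)=\xi_{h,g(x)}(x)$ and $p_w=p+b_w$. Then $p_{nw}-p=b_w+\xi_w$.

Let $\rho$ be the Fourier transform of $p$, and define

$$B_h^2=(2\pi)^{-d}\int\mu(h\omega)^2|\rho(\omega)|^2d\omega,\qquad J_{nh}=B_h^2+\frac1{nv_h},\qquad u_n=n^{-1/(2r+d)}.$$

Then $B_h\le\|p\|$, and $B_h\to0$ as $h\to0$. Since $|\rho|\ge1/2$ near the origin and $v_h\le|h|^d$,

$$B_h\ge c(|h|\wedge1)^r,\qquad J_{nh}\ge c\,u_n^{2r}.\tag{3}$$

A different representation $he^g$ of the same window changes $B_h$ and $J_{nh}$ by at most a factor $C$.

**LEMMA 1.** *For each $h$ there is a function $D_h$ with $\|D_h\|\le CB_h$ and $\|D_h\|_\infty\le C$ such that $|b_{ht}|\le D_h$ and $|b_{ht}-b_{ht'}|\le|t-t'|^\beta D_h$ for $t,t'\in T$.*

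PROOF. Let $p^0$ have Fourier transform $\rho(\omega)1\{|h\omega|\le1\}$, and set

$$\Theta(x,y)=p(x-hy)-p(x)-\sum_{k=1}^{r-1}\frac{(-hy\cdot\nabla)^kp^0(x)}{k!}.$$

By (1), the moments of $K^t$ of orders $1,\dots,r-1$ vanish. Hence $b_{ht}(x)=\int K^t(y)\Theta(x,y)\,dy$.

For $y\in S$, the Fourier transform of $\Theta(\cdot,y)$ is at most $C\mu(h\omega)|\rho(\omega)|$ in modulus. This follows from Taylor's formula when $|h\omega|\le1$ and is immediate otherwise. Thus $\|\Theta(\cdot,y)\|\le CB_h$.

By (2), both required inequalities hold with $C\int_S|\Theta(\cdot,y)|\,dy$ in place of $D_h$. Since $p$ is bounded, they also hold with a constant $C$. Take $D_h$ to be the minimum of these two functions. ∎

The matching lower bound is proved in Section 4.

**LEMMA 2.** (i) *If $K\ge0$ and $G$ is compact in $\mathcal C$, then $\|b_{he^g}\|\ge c_GB_h$ for all $h\in\mathbb R_+^d$ and $g\in G$.*

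(ii) *Fix $a\in(0,1]$. If $g$ is scalar and $|g(x)-g(y)|\le\Lambda|x-y|^a$ for all $x,y$, then $\|b_{he^g}\|\ge cB_h$ whenever $|h|\le c$.*

When Condition 1 holds with $\gamma>2\beta$, set $s_n=A^\beta n^{-\beta/\gamma}$. Note that $s_n\ge n^{-1/2}$ and $(\log n/n)^{1/2}\le Cs_n$. Say that $D$ *controls* a family of functions $F_g$, $g\in G$, if $F_g(x)$ is continuous in $g$ for each $x$ and

$$|F_g|\le D,\qquad|F_g-F_{g'}|\le(\|g-g'\|_\infty^\beta+1/n)D.\tag{4}$$

**LEMMA 3.** *Let Condition 1 hold with $\gamma>2\beta$, let $D$ control $(F_g)$, and put $Z=\sup_g|(P_n-P)F_g|$. Then $EZ\le Cs_n(PD^2)^{1/2}$. With probability at least $1-n^{-4}$,*
$$Z\le C\big(s_n(PD^2)^{1/2}+\|D\|_\infty\log n/n\big).$$

PROOF. If $2s_n\ge1$, the first bound follows from $EZ\le2PD$. Suppose that $2s_n<1$. For $\varepsilon\ge2/n$, an $(\varepsilon/2)^{1/\beta}$-net of $G$ gives an $\varepsilon(P_nD^2)^{1/2}$-net of the family in $L^2(P_n)$. Symmetrization and Dudley's chaining bound, stopped at $\varepsilon=2s_n$, yield

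$$EZ\le C(PD^2)^{1/2}\Big(s_n+n^{-1/2}\int_{2s_n}^1A^{\gamma/2}\varepsilon^{-\gamma/(2\beta)}d\varepsilon\Big)\le Cs_n(PD^2)^{1/2}.$$

By Talagrand's inequality in the form of Bousquet (2002),
$$Z\le2EZ+C\big((xPD^2/n)^{1/2}+x\|D\|_\infty/n\big)$$
with probability at least $1-e^{-x}$. Take $x=4\log n$. ∎

Put $\lambda=\lambda_{nh}=\log n/(nv_h)$.

**LEMMA 4.** *For each $h$ there is a random function $Y$ such that, with probability at least $1-Cn^{-4}$,*
$$\|Y\|^2\le C\lambda,\qquad\|Y\|_\infty\le C(\lambda^{1/2}+\lambda),$$
*and $|\xi_{ht}|\le Y$ and $|\xi_{ht}-\xi_{ht'}|\le(|t-t'|^\beta+1/n)Y$ everywhere, for all $t,t'\in T$.*

PROOF. Tile $\mathbb R^d$ by translates $Q$ of $\prod_j[0,h_j)$. Put $Q^+=Q+hS$ and $\pi_Q=(P+P_n)(Q^+)$. No point lies in more than $C$ of the sets $Q^+$, and $P(Q^+)\le Cv_h$. Let $\mathcal F_Q$ consist of $1_{Q^+}$ and the functions

$$cK^t\Big(\frac{x-\cdot}h\Big),\qquad\frac c{|t-t'|^\beta+1/n}(K^t-K^{t'})\Big(\frac{x-\cdot}h\Big)\qquad(x\in Q;\ t,t'\in T).$$

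For small $c$, all of them are bounded in modulus by $1_{Q^+}$. We claim that, with the stated probability,

$$|(P_n-P)f|\le C(\pi_Q\log n/n)^{1/2}\qquad\text{for all }Q\text{ and all }f\in\mathcal F_Q.\tag{5}$$

The left side is always at most $\pi_Q$. Consider first the cells with $P(Q^+)<n^{-2}$. The probability that one of these $Q^+$ contains six observations is at most $\sum(nP(Q^+))^6\le Cn^{-4}$. Outside that event $\pi_Q\le6/n$, which gives (5).

There are at most $Cn^2$ other cells. By Hölder continuity in $(x/h,t,t')$, each $\mathcal F_Q$ has a $1/n$-net in the supremum norm whose size has logarithm at most $C\log n$. By Bernstein's inequality, with probability at least $1-n^{-4}$,

$$|(P_n-P)f|\le C\big((P(Q^+)\log n/n)^{1/2}+\log n/n\big)$$

on all these nets. Together with the bound $\pi_Q$, this gives (5) on the nets. Passing to $\mathcal F_Q$ adds at most $\pi_Q/n$, and the claim follows.

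Define $Y=Cv_h^{-1}(\pi_Q\log n/n)^{1/2}$ on $Q$. The bounds on $\xi$ follow from (5), and the bound on $\|Y\|$ follows from $\sum\pi_Q\le C$. Finally, (5) with $f=1_{Q^+}$ gives $\pi_Q\le C(v_h+\log n/n)$, which bounds $\|Y\|_\infty$. ∎

Write $k_w(x,y)=K_{w(x)}(x-y)$ and $k_w^*f(y)=\int k_w(x,y)f(x)\,dx$. Define

$$U_w=n^{-2}\sum_{i\ne j}\big(k_w(X_i,X_j)-p_w(X_i)-k_w^*p(X_j)+Pp_w\big),$$

$$V_w=n^{-2}\sum_{i\ne j}\big\langle k_w(\cdot,X_i)-p_w,\ k_w(\cdot,X_j)-p_w\big\rangle,$$

$$R_w=\|b_w\|^2+n^{-2}\sum_i\|k_w(\cdot,X_i)\|^2,\qquad\Gamma_n=\|p\|^2+2(P_n-P)p .$$

The quantities $\|p_w\|_\infty$, $\|p_w\|$ and $\|k_w^*p\|_\infty$ are at most $C$, and $\langle p_{nw},p\rangle=P_nk_w^*p$. Expanding the definitions therefore gives

$$\big|M_{nw}+\Gamma_n-L_{nw}+2(P_n-P)b_w+2U_w\big|\le C/n,\tag{6}$$

$$\big|L_{nw}-R_w-2\langle\xi_w,b_w\rangle-V_w\big|\le C/n.\tag{7}$$

Since $K(0)>0$, we have $K^t(y)\ge c$ for $|y|\le c$. With (2) and Lemma 1, this shows that

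$$\|b_w\|^2+c/(nv_h)\le R_w\le CJ_{nh}.\tag{8}$$

**LEMMA 5.** *Let Condition 1 hold with $\gamma>2\beta$, and fix $h$. With probability at least $1-Cn^{-4}$, for all $w=he^g$ with $g\in G$,*

$$|(P_n-P)b_w|+|\langle\xi_w,b_w\rangle|\le C(s_nB_h+\log n/n),\tag{9}$$

$$|U_w|+|V_w|\le C\big(s_n(\lambda^{1/2}+\lambda)+1/n\big).\tag{10}$$

PROOF. If $D$ controls $(F_g)$, then by (2) the function $CI_h*D$ controls $(k_w^*F_g)$. Its $L^2$ and supremum norms are at most $C$ times those of $D$. Also $\langle\xi_w,f\rangle=(P_n-P)k_w^*f$. Since $p$ is bounded, (9) follows from Lemmas 1 and 3.

For (10), let $X_1',\dots,X_n'$ be an independent copy of the sample, and mark with a prime the quantities computed from it. The decoupling inequality of de la Peña and Montgomery-Smith (1995) states that, for a function $f$ with values in a Banach space and an absolute constant $C$,

$$\Pr\Big(\Big\|\sum_{i\ne j}f(X_i,X_j)\Big\|\ge Cx\Big)\le C\Pr\Big(\Big\|\sum_{i\ne j}f(X_i,X_j')\Big\|\ge x\Big).$$

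Apply it in the space of continuous functions on $G$. It then suffices to bound $U_w$ and $V_w$ with $X_j$ replaced by $X_j'$.

If the terms $i=j$ are included, these two sums become $(P_n-P)\xi_w'$ and $(P_n-P)k_w^*\xi_w'$. On the event of Lemma 4 for the second sample, $Y'$ controls $(\xi_w')$. Lemma 3, applied conditionally on that sample, bounds both sums by $Cs_n(\lambda^{1/2}+\lambda)$ with the required probability.

The added terms contribute at most

$$\frac Cn+\frac C{n^2v_h}\,\#\{i:(X_i-X_i')/h\in2S\}.$$

The count is binomial with mean at most $Cnv_h$. It is therefore at most $C(nv_h+\log n)$ with probability at least $1-n^{-4}$. The contribution is then at most $C(1+\lambda)/n$, and (10) follows. ∎

It remains to let $h$ vary. Put $G^+=G+[0,1]^d$. This class satisfies Condition 1 with a fixed multiple of $A$ in place of $A$. Every member of $W(G)$ has the form $he^g$ with $\log h\in\mathbb Z^d$ and $g\in G^+$. Call it *central* if $h$ can be taken in

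$$H_n=\{h:\ \log h\in\mathbb Z^d,\ n^{-5}\le h_j\le n^{5d}\text{ for all }j\}.$$

Central windows will always be written in this way.

**LEMMA 6.** *Let $G_n$ satisfy Condition 1 with $A=A_n$ and a fixed $\gamma>2\beta$. Let the members of $G_n^+$ take values in $T$, where $\Lambda=O(n^{\delta_0})$ and $\delta_0>0$ is a sufficiently small number not depending on $p$. With probability one, the following hold for all large $n$.*

(a) *The conclusions of Lemmas 4 and 5 hold for all $h\in H_n$ and $g\in G_n^+$. Every central $w\in W(G_n)$ satisfies*
$$|M_{nw}+\Gamma_n-L_{nw}|+|L_{nw}-R_w|\le Cs_n(\log n)(J_{nh}^{1/2}+J_{nh})\le\Delta_nJ_{nh},\tag{11}$$
*where $\Delta_n=Cs_nu_n^{-r}\log n$.*

(b) *Every other $w\in W(G_n)$ satisfies $M_{nw}\ge-1/n$ and $L_{nw}\ge\|p\|^2-1/n$.*

PROOF. Choose $\delta_0$ so that the constants $C$ below are $O(n^{1/2})$. Since $\#H_n=O((\log n)^d)$, the first assertion follows from the Borel–Cantelli lemma. Then (11) follows from (6), (7), (9), (10) and (3).

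For (b), suppose first that $h_j<n^{-5}$ for some $j$. The marginals are bounded, so the probability that two observations are within $Cn^{-5}$ of each other in some coordinate is at most $Cn^{-3}$. This is summable. Hence, for large $n$, the double sum in $M_{nw}$ vanishes for all such windows, and $M_{nw}\ge0$. Moreover $p_{nw}$ vanishes off $n$ slabs of width $Cn^{-5}$, whose union has $P$-measure at most $Cn^{-4}$. Thus $L_{nw}\ge\|p\|^2-Cn^{-4}$.

In the remaining case all coordinates of $h$ are at least $n^{-5}$ and one exceeds $n^{5d}$. Then $v_h\ge n^5$ and $|k_w|\le Cn^{-5}$, which gives both inequalities. ∎

**Reduction to central windows.** In every application of Lemma 6 below, $Cs_n\log n\to0$. Also, the class being searched contains a window $u_ne^g$ with $\|g\|_\infty$ bounded in $n$. For this window $R_w\to0$, by (8) with a fixed $\Lambda$. Since $\Gamma_n\to\|p\|^2$ with probability one, (11) gives $L_{nw}\to0$ and $M_{nw}\to-\|p\|^2$.

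By (b), for large $n$ only central windows matter to the infimum of either $L_{nw}$ or $M_{nw}$. The central windows in the class form a compact set for the metric $\|\log w-\log w'\|_\infty$, and $M_{nw}$ is continuous on this set. So minimizers exist, and all of them are central.

**Completion of the proof.** Here $r=2$. By increasing $\gamma$ if necessary, assume that $2\beta<\gamma<\beta(2+d/2)$. Then $\beta/\gamma>2/(d+4)$, so $\Delta_n=O(n^{-\delta})$ for some $\delta>0$.

Lemma 2(i) and (8) give $R_w\ge c_GJ_{nh}$. Hence, by (11), for all large $n$ and all central $w$,

$$L_{nw}\ge c_GJ_{nh},\qquad|M_{nw}+\Gamma_n-L_{nw}|\le C_G\Delta_nL_{nw}.$$

Since $\Gamma_n$ does not depend on $w$,

$$(1-C_G\Delta_n)L_{n\hat w_n}\le M_{n\hat w_n}+\Gamma_n\le M_{nw}+\Gamma_n\le(1+C_G\Delta_n)L_{nw}.$$

Taking the infimum over central $w$ proves Theorem 1. ∎

## 4. Proof of Lemma 2

For a bounded function $a$, let $a^h$ be the operator that multiplies Fourier transforms by $a(h\omega)$. Let $\chi$ be a smooth, compactly supported real function with $\|\chi\|=1$, and put $\chi_z=\chi(\cdot-z)$. Parseval's identity, applied in $x$ and then in $z$, gives

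$$\int\|\chi_za^hf-a^h(\chi_zf)\|^2dz=(2\pi)^{-2d}\iint|\hat\chi(\zeta)|^2\,|a(h\omega+h\zeta)-a(h\omega)|^2\,|\hat f(\omega)|^2\,d\zeta\,d\omega.\tag{12}$$

Put $m_t(\eta)=\phi(e^t\eta)-1$, and make the following choices.

- For part (i), take $f=\mu^hp$ and $a_t=m_t/\mu$, with $t\in T$.
- For part (ii), take $f=b_{h0}$ and $a_t=m_t/m_0$, with scalar $t\in T$.

In both cases $b_{ht}=a_t^hf$. By (1), $c\le|a_t|\le C$ and $cB_h\le\|f\|\le CB_h$. Let $E_t$ be the quantity in (12) with $a=a_t$.

Take a smallest $\varepsilon$-net $T_\varepsilon$ of the permitted values of $t$, and choose measurably a point $t(z)\in T_\varepsilon$ nearest to $g(z)$. Choose $\chi$ with support so small that $|g(x)-g(z)|\le\varepsilon$ whenever $\chi_z(x)\ne0$. With $w=he^g$ and $t=t(z)$,

$$\chi_zb_w=a_t^h(\chi_zf)+\big[\chi_za_t^hf-a_t^h(\chi_zf)\big]+\chi_z(b_w-b_{ht}).$$

In $L^2(dx\,dz)$, the left side has norm $\|b_w\|$. The first term on the right has norm at least $c\|f\|$. The second has squared norm at most $\sum_{t\in T_\varepsilon}E_t$. By Lemma 1, the third has norm at most $C\varepsilon^\beta B_h$. Taking $\varepsilon$ to be a small enough constant $c$, we obtain

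$$\|b_w\|\ge cB_h-C\max_{t\in T_\varepsilon}E_t^{1/2}.\tag{13}$$

**Part (ii).** The function $m_0$ is smooth, and its Taylor expansion begins with a homogeneous polynomial of degree $r$. For scalar $t$ that polynomial cancels in $m_t-e^{rt}m_0$. On $|\eta|\le1$, this difference is therefore bounded by $C|\eta|^{r+1}$ and its gradient by $C|\eta|^r$. Also $|m_0|\ge c|\eta|^r$ and $|\nabla m_0|\le C|\eta|^{r-1}$ there. Hence $|\nabla a_t|\le C$ for $0<|\eta|\le1$. The same bound holds for $|\eta|\ge1$, by (1) and the boundedness of $\nabla\phi$.

With $a_t(0)=e^{rt}$, the function $a_t$ is thus Lipschitz with constant $C$. We may take $\chi$ to be a fixed function rescaled to width $(\varepsilon/\Lambda)^{1/a}$, so that $\|\nabla\chi\|\le C$. Then (12) gives $E_t\le C|h|^2B_h^2$, and (13) proves (ii).

**Part (i).** Here $r=2$. A compact subset of $\mathcal C$ is uniformly equicontinuous, so one $\chi$ serves for all $g\in G$. The local Lipschitz constant of $a_t$ at $\eta\ne0$ is at most $C/(|\eta|\wedge1)$. Consequently

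$$|a_t(\eta+\eta')-a_t(\eta)|\le C|\eta'|/(|\eta|\wedge1).$$

Indeed, if $|\eta'|\le(|\eta|\wedge1)/2$, integrate along the segment; otherwise use the boundedness of $a_t$. By (12) and the Schwarz inequality,

$$E_t\le C_G|h|^2\int\mu(h\omega)|\rho(\omega)|^2d\omega\le C_G|h|^2B_h .$$

Insert this in (13), and recall that $B_h\le\|p\|$. The result is

$$B_h\le C_G\big(\|b_w\|+(|h|\wedge1)^2\big).\tag{14}$$

It therefore suffices to show that $\|b_w\|\ge c_G(|h|\wedge1)^2$.

Suppose not. Then there are windows $w_k=h^{(k)}e^{g_k}$ with $\|b_{w_k}\|/(|h^{(k)}|\wedge1)^2\to0$. Along a subsequence, $g_k\to g\in G$ uniformly and $h^{(k)}\to h^*\in[0,\infty]^d$. There are three cases.

*Case 1: a coordinate of $h^*$ is infinite.* We have $|p_{w_k}|\le CI_{h^{(k)}}*p$. The Fourier transform of $I_{h^{(k)}}$ is bounded and tends to zero almost everywhere. So $\|p_{w_k}\|\to0$ and $\|b_{w_k}\|\to\|p\|>0$, a contradiction.

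*Case 2: $h^*$ is finite and nonzero.* By (2) and the continuity of translation in $L^2$,

$$p(x)=\int K^{g(x)}(y)\,p(x-h^*y)\,dy\qquad\text{for almost every }x.$$

Let $I=\{j:h_j^*>0\}$. By Fubini's theorem, the coordinates outside $I$ can be fixed so that the resulting section $q$ of $p$ is integrable on $\mathbb R^I$, has positive integral, and satisfies this equation almost everywhere.

On the section, the equation reads $q(x)=\int\Pi(x,y)q(y)\,dy$. Here $\Pi$ is a bounded continuous transition density with $\Pi(x,x)>0$, and $\Pi(x,y)=0$ when $|x-y|$ exceeds a constant. The right side is continuous and vanishes at infinity. Taking it as the version of $q$ makes the equation hold everywhere.

The set where $q$ attains its maximum is then nonempty and compact. By the equation and the positivity of $\Pi(x,\cdot)$ near $x$, it is also open. This is impossible.

*Case 3: $h^*=0$.* Pass to a subsequence along which $h^{(k)}/|h^{(k)}|\to\theta$, and let $I=\{j:\theta_j>0\}$. By (14), $B_{h^{(k)}}\le C_G|h^{(k)}|^2$. Fatou's lemma gives $\int|\theta\omega|^4|\rho(\omega)|^2d\omega<\infty$. So the weak derivatives of $p$ of order at most two in the directions of $I$ belong to $L^2$.

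Let $\sigma_{ij}=\int y_iy_jK(y)\,dy$. This matrix is positive definite. For fixed $t$, the functions $b_{h^{(k)}t}/|h^{(k)}|^2$ are bounded in $L^2$ by Lemma 1. Their Fourier transforms converge locally uniformly to that of

$$\mathcal L_tp=\tfrac12\sum_{i,j\in I}\sigma_{ij}\theta_i\theta_je^{t_i+t_j}\,\partial_i\partial_jp .$$

They therefore converge weakly to $\mathcal L_tp$.

Let $\tilde g$ be a Borel function with finitely many values in $T$ and $\|\tilde g-g\|_\infty\le\varepsilon$. Then $b_{h^{(k)}e^{\tilde g}}/|h^{(k)}|^2$ converges weakly to $x\mapsto(\mathcal L_{\tilde g(x)}p)(x)$. By Lemma 1 and the choice of $w_k$, this limit has norm at most $C_G\varepsilon^\beta$. Letting $\varepsilon\to0$ gives $(\mathcal L_{g(x)}p)(x)=0$ almost everywhere.

As in Case 2, choose a section $q\ge0$ with finite positive integral, now belonging to $W^{2,2}(\mathbb R^I)$ and satisfying $\sum a_{ij}(x)\partial_i\partial_jq=0$ almost everywhere. The coefficient matrix is bounded, uniformly continuous and uniformly positive definite. If $\#I=1$, then $q''=0$, which is absurd. Otherwise we use three facts about such equations from Gilbarg and Trudinger (1983).

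- The solution belongs to $W^{2,s}_{\rm loc}$ for every finite $s$, and so has a continuous version (Lemma 9.16).
- Its value at any point is at most a fixed multiple of its integral over the unit ball about that point (Theorem 9.20).
- Its maximum over a closed ball is attained on the boundary (Theorem 9.1).

Since $q$ is integrable, the second fact shows that it vanishes at infinity. The third then gives $q=0$, a contradiction. ∎

## 5. Proofs of Theorems 3 and 4

**Theorem 3.** Since $\log\#G_n$ is at most a multiple of a power of $\log n$, the class $G_n$ satisfies Condition 1 with any fixed exponent in $(2\beta,\beta(2+d/2))$ and with $A_n$ of polylogarithmic growth. Lemma 2(i) holds with the constant belonging to $G$. The proof of Theorem 1 therefore gives asymptotic optimality over $W(G_n)$. It also shows that $L_{nw'}/R_{w'}\to1$ uniformly over central $w'\in W(G_n)$.

Given a central $w=he^g\in W(G)$, choose $g'\in G_n^+$ with $\|g-g'\|_\infty^\beta\le1/\log n$, and put $w'=he^{g'}$. By Lemmas 1 and 4,

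$$\|p_{nw}-p_{nw'}\|\le\frac2{\log n}\big(\|D_h\|+\|Y\|\big)\le C\Big(\frac{J_{nh}}{\log n}\Big)^{1/2}.$$

Hence, with probability one and uniformly over central $w\in W(G)$,

$$L_{nw}\sim L_{nw'}\sim R_{w'},\qquad c_GJ_{nh}\le R_{w'}\le CJ_{nh}.\tag{15}$$

Lemma 6(b), applied to $G$ with $\gamma$ increased if necessary, excludes the other windows. The infima of the loss over $W(G)$ and $W(G_n)$ are thus asymptotically equivalent. ∎

**Theorem 4.** Choose $\gamma\ge d/\alpha$ with $2\beta<\gamma<\beta(2+d/r)$. Rescaling to the unit cube shows that $G_n$ satisfies Condition 1 with this $\gamma$ and with $A_n=O(n^{\delta(1+\alpha)})$.

Take $\Lambda=3dn^\delta$. Each of the finitely many constants $C$ and $1/c$ in the argument is then $O(n^{m\delta})$, where $m$ depends on neither $p$ nor $\delta$. For small $\delta$ and large $n$, Lemma 2(ii) with $a=\alpha\wedge1$ applies whenever $|h|\le n^{-1/(4r+2d)}$. For constant windows, its conclusion follows directly from (1). Thus $R_w\ge cJ_{nh}$ throughout $W_n$.

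Since $\beta/\gamma>r/(2r+d)$, we also have $C\Delta_n\to0$ when $\delta$ is small. The argument that completed Section 3 now proves asymptotic optimality. It also gives $L_{nw}\sim R_w$ uniformly over central $w\in W_n$.

Now let $d=1$ and let $p$ be uniform on $[0,1]$. Then $|\rho(\omega)|^2=4\sin^2(\omega/2)/\omega^2$, so $B_h^2$ is at least a constant multiple of $h\wedge1$. Apply Lemma 6 to the class $\{0\}$ with $\Lambda$ fixed. It shows that $\inf_hL_{nh}$ is eventually at least a constant multiple of $n^{-1/2}$.

Fix $0<\varepsilon<\min(\delta/\lceil\alpha\rceil,1/4)$ and put $\tau=n^{-\varepsilon}$. Take a smooth function $\psi$ with $0\le\psi\le1$ that vanishes off $[\tau,1-\tau]$, equals one on $[2\tau,1-2\tau]$, and has $k$th derivative $O(\tau^{-k})$ for each $k$. Put

$$g=\psi\log(1/\tau),\qquad h=(\tau/n)^{1/2},\qquad w=he^g .$$

For large $n$, $w$ is a central member of $W_n$, and $h\le w\le h/\tau=o(\tau)$. So $b_w$ vanishes on $[\tau,1-\tau]$ and equals $b_{h0}$ elsewhere. This gives $\|b_w\|^2=O(h)$.

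Next, $|k_w(x,y)|$ is at most a fixed multiple of $\min(1/h,1/|x-y|)$. Hence $\|k_w(\cdot,y)\|^2=O(1/h)$ uniformly in $y$. For $y\in[3\tau,1-3\tau]$, the same squared norm is $O(\tau/h)$. With probability one, the proportion of observations outside this interval is $O(\tau)$. Therefore

$$L_{nw}\sim R_w=O\big(h+\tau/(nh)\big)=O(n^{-(1+\varepsilon)/2}).$$

The last assertion follows with $\delta'=\varepsilon/2$. ∎

## 6. Proof of Theorem 2

Here $r=2$, $\beta=1$, $G=G(\alpha,A)$ and $\gamma=d/\alpha>2$. Put $\tau=An^{-\alpha/d}$, so that $s_n$ is a fixed multiple of $\tau$. Constants without the subscript $G$ do not depend on $A$, although the meaning of "large $n$" may.

Let $p_1$ be an infinitely differentiable density supported in $[0,1]^d$, let $p_2$ be its translate to $[2,3]^d$, and take $p=(p_1+p_2)/2$. Then $B_h\le C|h|^2$.

Every $w'\in W$ is constant off $[0,1]^d$. When $|h|\le c$, the restriction of $b_{w'}$ to $[3/2,7/2]^d$ is therefore the entire bias of $p_2/2$ under a constant window. By (1), and by (3) applied to $p_2$, its norm is at least $c|h|^2$. So (8) and (15) show that, with probability one, for all large $n$ and all central $w$ with $|h|\le c$,

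$$c\big(|h|^4+1/(nv_h)\big)\le L_{nw}\le C\big(|h|^4+1/(nv_h)\big).\tag{16}$$

In particular $\inf_WL_{nw}\le Cu_n^4=Cn^{-4/(d+4)}$.

**A window with a small criterion.** Let $u$ be the positive scalar with $u^2=\theta\tau$, where $\theta$ is a small constant fixed below. Put $q=\sum\sigma_{ij}\partial_i\partial_jp$. By Taylor's formula, uniformly in $x$ and in scalar $t\in[0,1]$,

$$\frac{\partial}{\partial t}b_{ut}(x)=u^2e^{2t}q(x)+O(u^3).$$

The function $\sum\sigma_{ij}\partial_i\partial_jp_1$ is not identically zero, as its Fourier transform shows. Hence there is a cube $Q\subset[0,1]^d$ on which $p\ge c$, $|q|\ge c$, and $q$ has constant sign.

Divide $Q$ into $\lceil n^{1/d}\rceil^d$ equal cubes $Q_j$. Take a smooth nonzero function with values in $[0,1]$, supported inside the unit cube, and let $\psi_j$ be its rescaled copy on $Q_j$. If $c_0$ is a small constant, then for large $n$ every function

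$$g=c_0\tau\sum_j\epsilon_j\psi_j,\qquad\epsilon_j\in\{0,1\},$$

belongs to $G$. For $w=ue^g$ we have $b_w=b_{u0}+\sum\epsilon_jf_j$, where $f_j(x)=b_{u,c_0\tau\psi_j(x)}(x)-b_{u0}(x)$. Each $f_j$ has constant sign, and

$$c\tau u^2\psi_j\le|f_j|\le C\tau u^2\psi_j .$$

Let $w_*$ be the window obtained by taking $\epsilon_j=1$ exactly when $(P_n-P)f_j>0$. Then

$$(P_n-P)b_{w_*}=(P_n-P)b_{u0}+Z,\qquad Z=\sum_j\big((P_n-P)f_j\big)^+ .$$

The cube $Q_j$ contains no observation with probability at least $(1-C/n)^n\ge c$. Hence

$$E\big((P_n-P)f_j\big)^+=\tfrac12E|(P_n-P)f_j|\ge c|Pf_j|\ge c\tau u^2/n,$$

and $EZ\ge c\tau u^2$. Changing one observation changes $Z$ by at most $C\tau u^2/n$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(Z<EZ/2)\le e^{-cn}$.

Since $|b_{u0}|\le Cu^2$, Hoeffding's inequality gives $(P_n-P)b_{u0}=O(u^2(\log n/n)^{1/2})=o(\tau u^2)$ with probability one. By (6) and (16), it follows that eventually

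$$M_{nw_*}+\Gamma_n\le Cu^4-c\tau u^2+C/(nu^d)+2|U_{w_*}|.$$

The constants here do not depend on $\theta$. Fix $\theta$ so small that $Cu^4\le c\tau u^2/2$. Then, with probability one, for all large $n$,

$$M_{n\hat w_n}+\Gamma_n\le-c\tau^2+C/(nu^d)+2|U_{w_*}|.\tag{17}$$

**Part (i).** Now $u/u_n$ grows like a positive power of $n$, so $\log n/(nu^d)=o(\tau^2)$. By (10), which is available through Lemma 6, $|U_{w_*}|=o(\tau^2)$.

The minimizer is central; let $\hat J$ be its value of $J_{nh}$. Combining (15), (17) and the first inequality of (11), we get

$$c_G\hat J+c\tau^2\le L_{n\hat w_n}-M_{n\hat w_n}-\Gamma_n\le C\tau(\log n)(\hat J^{1/2}+\hat J).$$

Since $\tau\log n\to0$, the last term can be absorbed on the left. Hence

$$c\,\tau/\log n\le\hat J^{1/2}\le C_G\,\tau\log n .$$

By (15), $L_{n\hat w_n}=n^{-2\alpha/d+o(1)}$.

**Part (ii).** Now $\tau=Au_n^2$. Assume that $A\ge1/\theta$, so that $u\ge u_n$.

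We first remove the logarithm from (10). Let $G'=G+[-b,b]^d$ for a fixed $b\ge0$, and enlarge $T$ accordingly. We claim that for every $h$,

$$E\sup_{g\in G'}|U_{he^g}|\le C_b\big(\tau(nv_h)^{-1/2}+1/n\big).\tag{18}$$

To see this, put $Y(x)=d\sup_{t\in T}(|\xi_{ht}(x)|+|\nabla_t\xi_{ht}(x)|)$. This function controls $(\xi_{he^g})$. Since $\nabla K$ is Hölder continuous, the derivatives $\partial K^t/\partial t_j$ satisfy (2) with some positive exponent.

For fixed $x$, the functions $K_{he^t}(x-\cdot)$ and their first derivatives in $t$ thus form a class with envelope $F=C_bI_h(x-\cdot)$. Its $L^2$ covering numbers, at radius $\varepsilon$ times the norm of $F$, are polynomial in $1/\varepsilon$, uniformly over probability measures. For such a class, $E\sup_f|(P_n-P)f|^2\le C_bPF^2/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Therefore $EY(x)^2\le C_b/(nv_h)$ for all $x$.

Now repeat the proof of (10), using this $Y$, the expectation bound of Lemma 3, and the integrated form of the decoupling inequality. The terms $i=j$ contribute at most $C_b/n$ in expectation. This proves (18).

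Fix $\kappa$, and suppose that $L_{n\hat w_n}\le\kappa\inf_WL_{nw}$. Apart from an event whose probability tends to zero, the almost sure bounds above apply, so this loss is at most $C\kappa u_n^4$. By (15) and (3), the vector $h$ belonging to $\hat w_n$ satisfies $|h|\le c$ for large $n$. Then (16) gives

$$|h|^4+1/(nv_h)\le C\kappa u_n^4 .$$

So each ratio $h_j/u_n$ is bounded above and below by positive constants that depend on $\kappa$ but not on $A$. In other words, $\hat w_n\in u_ne^{G'}$ for some $b$ not depending on $A$.

Since $L_{n\hat w_n}\ge0$, (6) and (17) imply that $cA^2u_n^4\le Cu_n^4+2\Xi$, where

$$\Xi=\sup_{g\in G'}\big(|(P_n-P)b_{u_ne^g}|+|U_{u_ne^g}|\big)+\sup_{g\in G}|U_{ue^g}| .$$

Lemmas 1 and 3, together with (18), give $E\Xi\le C_bAu_n^4$. By Markov's inequality, for all large $A$,

$$\limsup_n\ \Pr\big(L_{n\hat w_n}\le\kappa\inf_WL_{nw}\big)\le C_b/A .$$

This proves (ii). ∎
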